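# Recall to Control Partially Observed Systems: The Sample Complexity of Past Sufficiency Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Cai, Yang and Wang (2022) learn low-rank partially observed Markov decision processes (POMDPs) under two conditions. (i) A short future identifies the distribution of the latent factor. (ii) The last $\ell$ steps identify it too, through a reverse emission operator whose inverse has norm at most $\gamma$. Later work removed (ii). We ask what happens when (i) is removed instead.

The answer depends on the defect $\beta=1-1/\gamma$ and the number of actions $A$. An $\epsilon$-optimal policy can be learned from $\tilde O(1/\epsilon^2)$ episodes exactly when $\beta\lesssim A^{-2\ell}$, and from polynomially many episodes exactly when $\beta\lesssim A^{-\ell}$. Between the two thresholds, the exponent of $1/\epsilon$ is $\log\beta/\log(A^\ell\beta)$. Our upper and lower bounds agree up to an absolute constant multiplying $\beta$. The upper bound is attained by a new algorithm, Recall to Control (RTC). It allows unknown features and infinite state and observation spaces, and it assumes nothing about what future observations reveal.

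## 1 Introduction

Learning a general POMDP takes exponentially many episodes, because a hidden bit can record whether the agent has followed a secret action sequence (Krishnamurthy et al., 2016). Tractable classes therefore require the observations to carry information about the hidden state. For POMDPs with low-rank transitions, Wang et al. (2022) impose this in both directions of time. *Future sufficiency* asks that the distribution of the next few observations determine the distribution of the latent bottleneck factor. *Past sufficiency* asks the same of the previous $\ell$ observations.

Future sufficiency is now known to be enough by itself (Chen et al., 2022; Zhong et al., 2022). To our knowledge, the opposite question has not been asked: is past sufficiency enough by itself? The question concerns systems in which the agent can roughly tell where it is from what it has just seen, although the consequences of being there may appear much later.

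Let $\gamma\ge1$ be the constant in past sufficiency, let $\beta=1-1/\gamma$, and define
$$
\alpha(x)=\max\Big\{2,\ \frac{\log x}{\log (A^\ell x)}\Big\}\quad\text{for }0<x<A^{-\ell},\qquad \alpha(0)=2 .
$$
We prove that the optimal exponent of $1/\epsilon$ lies between $\alpha(\beta/2)$ and $\alpha(10\beta)$. This gives two thresholds.

| Number of episodes | Achievable if | Impossible if |
|---|---|---|
| $\mathrm{poly}(d,H,A^\ell)\cdot\tilde O(\epsilon^{-2})$ | $\beta\le A^{-2\ell}/10$ | $\beta>2A^{-2\ell}$ |
| polynomial in $d,H,1/\epsilon$ | $\beta<A^{-\ell}/10$ | $\beta\ge 2/(A^\ell+1)$ |

Here $d$ is the rank and $H$ is the horizon. The conditioning of the future affects only the prefactor in the known bounds. The conditioning of the past determines the rate, and whether polynomial learning is possible at all.

The reason is that past sufficiency is stated for actions fixed in advance. Under each action sequence, the windows that leave the factor ambiguous have probability about $\beta$. A policy that reacts to its observations can collect the ambiguous windows of all $A^\ell$ sequences. Hidden information can thus survive each window with probability about $A^\ell\beta$.

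**Contributions.** We make three contributions.

- We show that past sufficiency with a small defect separates disjoint sets of latent paths at a geometric rate, simultaneously for all adaptive policies.
- We design RTC and prove that it attains the exponent $\alpha(10\beta)$. The defect that it tolerates does not depend on $d$, $H$ or $\epsilon$.
- We prove the corresponding lower bounds with models of rank two.

**Related Work.** The model and the assumption come from Wang et al. (2022). General guarantees for predictive state representations (Zhan et al., 2022; Chen et al., 2022; Zhong et al., 2022; Liu et al., 2023) give $\tilde O(1/\epsilon^2)$ bounds when a small, well-conditioned set of future tests is known. Chen et al. (2023) give lower bounds for revealing POMDPs. These guarantees also cover the decodable POMDPs of Efroni et al. (2022), which for finitely many states satisfy our assumption with $\beta=0$. For every $\beta>0$, however, our class contains models that are neither decodable nor future sufficient unless the window is almost the whole episode (§D). Our lower bound also shows that no $\mathrm{poly}/\epsilon^2$ guarantee can cover the intermediate regime.

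Song et al. (2025) study approximate decodability for expert distillation, where the decoding error enters the suboptimality. Dobson et al. (2026) plan in known POMDPs whose emission channel is approximately decodable. Their condition, like observability (Golowich et al., 2022), restricts the emission given the state. We place no separate condition on the emission.

Several of our tools have earlier sources. Growing a set of histories together with a set of tests goes back to Angluin (1987), and Kakade et al. (2023) use a related idea for hidden Markov models. Imitating a policy after a substituted history is in the spirit of the moment-matching policies of Efroni et al. (2022). Our counting arguments follow Abbasi-Yadkori et al. (2011) and Xie et al. (2023). We use the cumulative-sum statistic of Page (1954) in the analysis, and our hard instances modify the lock of Krishnamurthy et al. (2016).

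**Notation.** We write $[d]=\{1,\dots,d\}$, $e_q$ for a basis vector, and $\|v\|_\Lambda^2=v^\top\Lambda v$. The vectors $|f|$, $f_+$ and $f_-$ are defined entrywise, and $\mathbb E[X;\mathcal E]=\mathbb E[X\mathbf 1_{\mathcal E}]$. We set $\mathrm{Hel}^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$, so that total variation satisfies $\mathrm{TV}\le\mathrm{Hel}$. Integrals over actions use counting measure.

## 2 Partially Observable Markov Decision Process

An episode has $H$ steps. At step $h$, the hidden state $s_h$ emits an observation $o_h$. The agent collects a known reward in $[0,1]$ determined by $o_h$ and chooses one of $A\ge2$ actions. The state and observation spaces are standard Borel, and emissions have densities with respect to a fixed $\sigma$-finite measure. Policies may use the whole history and private randomness. A policy is $\epsilon$-optimal if its expected total reward is within $\epsilon$ of the best possible.

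**Low-Rank Transition.** As in Wang et al. (2022), the next state is generated by drawing a *bottleneck factor* $q_h\in[d]$ from a distribution $\phi_h(s_h,a_h)$, and then drawing $s_{h+1}$ from a distribution $[\psi_h]_{q_h}$. The features and emissions are unknown. The agent is given a finite class $\Theta$ of such models that contains the true model $\theta^*$. A star marks quantities computed in $\theta^*$.

**Stages.** We group the steps into $N=\lceil H/\ell\rceil$ stages of length $\ell$, padding the last with dummy steps, and set $B=A^\ell$. The window $w_t$ lists the observations and actions of stage $t$, and $\tau_t=(w_1,\dots,w_t)$. With a stage index, $q_t$ denotes the factor at the end of stage $t$. We set $q_0=1$. Since the last factor influences nothing, we also set $q_N=1$.

Fix a model. Let $[M_t(w)]_{q',q}$ be the joint density of the observations in $w$ and of $q_t=q'$, when $q_{t-1}=q$ and the actions in $w$ are imposed. All columns of $M_1(w)$ are taken equal. Define
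$$
x(\tau_t)=M_t(w_t)\cdots M_1(w_1)e_1,\qquad p(\tau_t)=\|x(\tau_t)\|_1,\qquad b(\tau_t)=x(\tau_t)/p(\tau_t).
$$
On null histories we continue the belief $b$ by the Bayes recursion, resetting it to $e_1$ whenever the normalizer vanishes.

A policy has a weight $\pi(\tau_t)\in[0,1]$, the probability that it takes the actions in $\tau_t$ when shown those observations. The joint density of $(\tau_t,q_t)$ is then $\pi(\tau_t)x(\tau_t)$. A *rule* $\sigma$ is a policy for one stage. We write
$$
\bar\mu_t(q)=\max_\pi\mathbb P^\pi(q_t=q),\qquad \|f\|_{[t]}=\max_\pi\mathbb E^\pi|f(q_t)| .
$$
Backward induction shows that these maxima are attained.

**Splicing.** Let $X\ge0$ depend on the windows and factors up to stage $s$. Let $Y\ge0$ be a bounded function of $q_s$ and of the later windows and factors. Let $J(q)$ be the supremum of the mean of $Y$ over continuation policies started from $q_s=q$. For every $\pi$ and $q$,
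$$
\mathbb E^\pi[XY;q_s=q]\le\mathbb E^\pi[X;q_s=q]\,J(q)\le\sup_{\pi'}\mathbb E^{\pi'}[XY],\tag{2.1}
$$
where $\pi'$ ranges over the policies that follow $\pi$ for $s$ stages. The first inequality follows by conditioning on the past. For the second, switch after stage $s$ to a nearly optimal continuation for $q$. Taking $Y=\mathbf 1\{q_t=q'\}$ with $t\ge s$ gives
$$
\mathbb E^\pi[X;q_s=q]\le c\,\bar\mu_s(q)\ \Longrightarrow\ \mathbb E^\pi[X;q_s=q,\,q_t=q']\le c\,\bar\mu_t(q').\tag{2.2}
$$

## 3 What the Past Reveals under Adaptive Policies

### 3.1 Past Sufficiency

**Assumption 3.1 (Past Sufficiency).** Take any model in $\Theta$, step $h\in\{\ell,\dots,H\}$, policy $\pi$, and sequence of $\ell$ actions. Run $\pi$ for $h-\ell$ steps and then play the sequence. The reverse emission operator
$$
\mathbb Fv=\sum_q v_q\,\mathbb P\big((o_{h-\ell+1},\dots,o_h)=\cdot\ \big|\ q_h=q\big)
$$
satisfies $\|\mathbb Fv\|_1\ge\|v\|_1/\gamma$ for all $v$ supported on the factors of positive probability.

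A left inverse of norm at most $\gamma$ implies this inequality. Wang et al. (2022) stack all action sequences into one operator in their main text, and treat each sequence separately in their tabular appendix. We use the second convention, under which $\gamma\ge1$. We allow mixture policies, as their proofs do.

For $y\in\mathbb R^d_+$, define the cancellation
$$
c_f(y)=|f|^\top y-|f^\top y|=2\min\{f_+^\top y,\ f_-^\top y\}.
$$
It is nonnegative, concave and homogeneous in $y$. Let $\mu$ be the law of $q_{t-1}$ under some policy. Apply Assumption 3.1 with $v_q=f(q)\mathbb P(q_t=q)$ and sum over the action sequences. This gives
$$
\int c_f(M_t(w)\mu)\,dw\le\beta\int|f|^\top M_t(w)\mu\,dw\le B\beta\,\|f\|_{[t]} .\tag{3.1}
$$
The last step uses that uniformly random actions have weight $1/B$. For $t=N$ the left side is zero. The upper bound uses Assumption 3.1 only through (3.1).

Except in the lower bounds, we suppose that $10B\beta<1$ and set
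$$
\lambda=\max\{10B\beta,\,1/B\}<1,\qquad\rho=\lambda/10,\qquad\alpha=\alpha(10\beta)=1+\frac{\log B}{\log(1/\lambda)} .
$$
For $v\ge0$, let $(\mathbb T_tv)(q)=\max_\sigma\int\sigma(w)\,v^\top M_t(w)e_q\,dw$. This is the Bellman backup of an agent who is told the factor. The next lemma shows that being told is worth little.

**Lemma 3.2 (One-Stage Decoding).** For every stage $t\ge0$, $f\in\mathbb R^d$ and $v\in\mathbb R^d_+$:

(a) $\|f\|_{[t]}\le2\sup_\pi\mathbb E^\pi|b(\tau_t)^\top f|$.

(b) If $\pi$ plays stage $t$ uniformly at random, or if $t=0$, then $\mathbb E^\pi|f(q_t)|\le2\,\mathbb E^\pi|b(\tau_t)^\top f|$.

(c) If $t<N$, then $\|\mathbb T_{t+1}v\|_{[t]}\le\frac54\|v\|_{[t+1]}$.

The proof is in §A.1.

### 3.2 Multi-Stage Separation of Latent Paths

An adaptive policy can correlate the decoding errors of different stages, so one-stage error probabilities cannot simply be multiplied. We instead construct scores backward in time.

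**Lemma 3.3 (Separation).** Fix stages $r<t$ and sets $G_{r+1},\dots,G_t\subseteq[d]$. There are scores $g_j=g_j(w_j)\in[4\rho,5/2]$ such that, for all $\pi$, $q$ and $r\le i\le s\le t$,
$$
\mathbb E^\pi\Big[\prod_{i<j\le s}\mathbf 1\{q_j\in G_j\}\,g_j^{-1};\ q_s=q\Big]\le d(N+1)\,\bar\mu_s(q),\tag{3.2}
$$
$$
\mathbb E^\pi\Big[\prod_{i<j\le s}\mathbf 1\{q_j\notin G_j\}\,g_j;\ q_s=q\Big]\le d(N+1)\,\lambda^{s-i}\,\bar\mu_s(q).\tag{3.3}
$$

The proof is in §A.2. Paths inside the sets thus tend to keep a large score, while the scores of paths outside them decay at rate $\lambda$. Both bounds are relative to $\bar\mu_s(q)$, so they remain useful for rare factors.

## 4 Algorithm Description of RTC

RTC has two parameters, a number of rounds $K$ and an accuracy level $n$. It maintains roll-in policies $\xi^0,\xi^1,\dots$ and, for each stage $t$, tests $\mathcal T^0_t,\mathcal T^1_t,\dots$. A test is a randomly drawn continuation policy for the stages after $t$. Both $\xi^0$ and $\mathcal T_t^0$ play uniformly random actions. We describe round $k$.

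### 4.1 Data Collection

Let $\zeta$ be the uniform mixture of $\xi^0,\dots,\xi^{k-1}$. The exploration policy $\chi_t$ draws $r$ uniformly from $\{0,\dots,t-1\}$, follows $\zeta$ for $r$ stages, and acts uniformly through stage $t$. We set $\chi_0=1$. Since $\chi_t(\tau_t)=t^{-1}\sum_{r<t}\zeta(\tau_r)B^{r-t}$, we have
$$
\max\{\zeta(\tau_s),\chi_s(\tau_s)\}\le NB^{t-s}\chi_t(\tau_t)\qquad(s<t).\tag{4.1}
$$
For $t\in[N]$ and $i<k$, experiment $(t,i)$ runs $\chi_t$ and then an independent draw from $\mathcal T^i_t$. We repeat each experiment $\lceil3n\iota\rceil$ times, where $\iota=\log(2NK^2|\Theta|/\delta)$.

### 4.2 Confidence Set

We obtain $\mathcal C^k$ from $\mathcal C^{k-1}$ by removing every model whose log-likelihood, in some experiment of this round, is more than $\iota$ below the maximum over $\Theta$. We then choose $\theta_1,\theta_2\in\mathcal C^k$ and a deterministic policy $\pi^k$ that attain
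$$
\Delta_k=\max_{\theta_1,\theta_2\in\mathcal C^k}\ \max_\pi\ \mathrm{TV}(\mathbb P^\pi_{\theta_1},\mathbb P^\pi_{\theta_2}),
$$
where the distance is between the laws of $\tau_N$.

### 4.3 Growing the Roll-Ins and the Tests

The policy $\xi^k$ is the uniform mixture of $2dN+1$ policies. One is $\pi^k$. The others attain $\bar\mu_t(q)$ in $\theta_1$ and in $\theta_2$, for all $t\in[N]$ and $q\in[d]$.

For $\theta\in\{\theta_1,\theta_2\}$, we measure the uncertainty of a history by
$$
u_t(\tau_t)=\|b_\theta(\tau_t)\|_{\Lambda_t^{-1}},\qquad\Lambda_t=I+n\,\mathbb E^{\chi_t}_\theta[b_\theta b_\theta^\top].
$$
A draw from $\mathcal T^k_t$ is generated by simulation.

1. Choose $\theta\in\{\theta_1,\theta_2\}$ uniformly.
2. Draw $\tilde\tau_{t-1}$ with density proportional to $u_{t-1}\,\pi^k\,p_\theta$.
3. Choose $q\in[d]$ uniformly. Draw a window $\tilde w$ in $\theta$ from $q_{t-1}=q$, using the rule that $\pi^k$ applies after $\tilde\tau_{t-1}$.

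The test plays the remaining stages as $\pi^k$ would after the imagined history $(\tilde\tau_{t-1},\tilde w)$.

**Algorithm 1 (Recall to Control).** Set $\mathcal C^0=\Theta$. For $k=1,\dots,K$, carry out §4.1, §4.2 and §4.3. Return any $\hat\theta\in\mathcal C^K$ and an optimal policy of $\hat\theta$.

## 5 Analysis

**Theorem 5.1 (Upper Bound).** Let Assumption 3.1 hold with $\beta<A^{-\ell}/10$, and let $\alpha=\alpha(10\beta)$ and $\epsilon,\delta\in(0,1/2]$. For suitable $K$ and $n$, RTC uses at most
$$
\big(\alpha\,d\,H A^\ell\log(2/\epsilon)\big)^{C\alpha}\cdot\epsilon^{-\alpha}\cdot\log(|\Theta|/\delta)
$$
episodes, where $C$ is an absolute constant. With probability at least $1-\delta$, we have $\sup_\pi\mathrm{TV}(\mathbb P^\pi_{\hat\theta},\mathbb P^\pi_*)\le\epsilon/(2H)$. In particular, the returned policy is $\epsilon$-optimal.

The proof is in §B.3.

**Theorem 5.2 (Lower Bound).** Let $A\ge2$, $\ell\ge1$ and $\beta\in[0,1)$. In each case below, there is a class of finite rank-two POMDPs that satisfies Assumption 3.1 and has $\log|\Theta|\le H\log A$. Any algorithm that uses $T$ episodes, and returns an $\epsilon$-optimal policy with probability at least $3/4$ in every model of the class, obeys the stated bound.

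(i) If $\beta\ge2/(A^\ell+1)$, $H\ge2$ and $\epsilon<1/2$, then $T\ge A^{H-1}/4$.

(ii) If $\beta<2A^{-\ell}$, $\epsilon<1/(4A)$ and $H\ge\alpha(\beta/2)\log_2(1/\epsilon)$, then $T\ge cA^{-2}(2\epsilon)^{-\alpha(\beta/2)}$ for an absolute constant $c>0$.

The proof is in §D.

To compare the theorems, write $\beta=A^{-\ell z}$ with $z>1$ fixed. As $A^\ell$ grows, both exponents converge to $\max\{2,\,z/(z-1)\}$. Part (i) shows that $\gamma=3$ already permits exponential hardness, whatever $A$ and $\ell$ are.

Theorem 5.1 also shows that decodability tolerates a constant error.

**Corollary 5.3 (Decoding Error).** Suppose that in each experiment of Assumption 3.1, some function $\hat q$ of the window satisfies $\mathbb P(\hat q\ne q\mid q_h=q)\le\eta$ for all $q$ of positive probability. If $\eta<A^{-\ell}/20$, the class is learnable to any accuracy from polynomially many episodes. If $\eta\le A^{-2\ell}/20$, the rate is $\tilde O(1/\epsilon^2)$.

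*Proof.* Integrating $\mathrm{sign}(v_{\hat q})$ against $\mathbb Fv$ gives $\|\mathbb Fv\|_1\ge(1-2\eta)\|v\|_1$. Apply Theorem 5.1 with $\beta=2\eta$. ∎

The main difficulty in Theorem 5.1 is a circularity. A candidate model can be wrong on factors that the data do not cover, and the mass of those factors is controlled only to the extent that the model is right. We break the circle by stopping a history once the candidate's likelihood exceeds twice the true likelihood. Before that time, the uncovered mass contributes only a small multiple of the current error, which can be absorbed.

## 6 Conclusion

Past sufficiency alone makes a low-rank POMDP learnable precisely when its defect is of order $A^{-\ell}$ or less. It preserves the $1/\epsilon^2$ rate precisely when the defect is of order $A^{-2\ell}$ or less. Our bounds leave a factor of $20$ in $\beta$ undetermined. The constant $C$ in Theorem 5.1 is large and has not been optimized. The result is statistical, and we make no claim about the running time of RTC.

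## References

- Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Angluin, D. (1987). Learning regular sets from queries and counterexamples. *Information and Computation* 75.
- Chen, F., Bai, Y. and Mei, S. (2022). Partially observable RL with B-stability: Unified structural condition and sharp sample-efficient algorithms. arXiv:2209.14990.
- Chen, F., Wang, H., Xiong, C., Mei, S. and Bai, Y. (2023). Lower bounds for learning in revealing POMDPs. arXiv:2302.01333.
- Dobson, O., Jog, V. and Shiu, C. H. M. (2026). Quasipolynomial-time planning for decodable POMDPs. arXiv:2611.09778.
- Efroni, Y., Jin, C., Krishnamurthy, A. and Miryoosefi, S. (2022). Provable reinforcement learning with a short-term memory. *ICML*.
- Golowich, N., Moitra, A. and Rohatgi, D. (2022). Learning in observable POMDPs, without computationally intractable oracles. arXiv:2206.03446.
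- Kakade, S., Krishnamurthy, A., Mahajan, G. and Zhang, C. (2023). Learning hidden Markov models using conditional samples. *COLT*.
- Krishnamurthy, A., Agarwal, A. and Langford, J. (2016). PAC reinforcement learning with rich observations. *NeurIPS*.
- Liu, Q., Netrapalli, P., Szepesvári, C. and Jin, C. (2023). Optimistic MLE: A generic model-based algorithm for partially observable sequential decision making. *STOC*.
- Page, E. S. (1954). Continuous inspection schemes. *Biometrika* 41.
- Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics* 8.
- Song, Y., Rohatgi, D., Singh, A. and Bagnell, J. A. (2025). To distill or decide? Understanding the algorithmic trade-off in partially observable reinforcement learning. arXiv:2510.03207.
- Wang, L., Cai, Q., Yang, Z. and Wang, Z. (2022). Embed to control partially observed systems: Representation learning with provable sample efficiency. arXiv:2205.13476.
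- Xie, T., Foster, D., Bai, Y., Jiang, N. and Kakade, S. (2023). The role of coverage in online reinforcement learning. *ICLR*.
- Zhan, W., Uehara, M., Sun, W. and Lee, J. D. (2022). PAC reinforcement learning for predictive state representations. Preprint.
- Zhang, T. (2006). From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics* 34.
- Zhong, H., Xiong, W., Zheng, S., Wang, L., Wang, Z., Yang, Z. and Zhang, T. (2022). GEC: A unified framework for interactive decision making in MDP, POMDP, and beyond. arXiv:2211.01962.

## List of Notation

| Notation | Meaning |
|---|---|
| $N$, $B$ | Number of stages, and of action sequences per stage |
| $\beta$, $\lambda=10\rho$, $\alpha$ | Defect, separation rate, and exponent (§3.1) |
| $x$, $p$, $b$ | Unnormalized belief, likelihood, and belief (§2) |
| $\bar\mu_t(q)$ | Largest probability of reaching factor $q$ at stage $t$ |
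| $\zeta$, $\chi_t$, $\mathcal T_t^i$ | Roll-in mixture, exploration policy, and test (§4) |
| $\Delta_k$, $u_t$ | Diameter of the confidence set, and uncertainty (§4) |
| $Z$ | An integer with $Z\ge10d(N+1)B$, fixed in §B.3; we take $K=Z^2$ |

## A Proof of Preliminary Result

### A.1 Proof of Lemma 3.2

All parts are immediate for $t=0$. Let $t\ge1$, fix $\pi$, and let $\mu$ be its law of $q_{t-1}$. The rule used in stage $t$ has weight at most one. Concavity and homogeneity of $c_f$, followed by (3.1), give
$$
\mathbb E^\pi|f(q_t)|-\mathbb E^\pi|b^\top f|=\int\pi(\tau_t)\,c_f(x(\tau_t))\,d\tau_t\le\int c_f(M_t(w)\mu)\,dw\le\rho\|f\|_{[t]} .
$$
Maximizing over $\pi$ proves (a). If stage $t$ is uniform, its rule has weight $1/B$, and the same computation bounds the difference by $\beta\,\mathbb E^\pi|f(q_t)|$. This proves (b).

For (c), put $U=\mathbb T_{t+1}v$ and $y_q(w)=U(q)[M_t(w)\mu]_q$. Let $\hat q(w)$ maximize $y_q(w)$. For independent uniform signs $\varsigma_q$,
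$$
\mathbb E|\varsigma^\top y|\le\|y\|_2\le\tfrac12(\|y\|_1+\|y\|_\infty).
$$
Apply (3.1) to $f(q)=\varsigma_qU(q)$ and average over the signs. We obtain
$$
\mathbb E^\pi[U(q_t);q_t\ne\hat q(w_t)]\le\int(\|y(w)\|_1-\|y(w)\|_\infty)\,dw\le2\rho\|U\|_{[t]} .
$$
Now follow $\pi$ for $t$ stages, and then use the rule that attains $U(\hat q(w_t))$. This policy shows that $\|v\|_{[t+1]}\ge\mathbb E^\pi U(q_t)-2\rho\|U\|_{[t]}$. Maximize over $\pi$ and use $\rho\le1/10$. ∎

### A.2 Proof of Lemma 3.3

**A Detector for All Policies.** Let $v,v'\ge0$ have disjoint supports and satisfy $\|v\|_{[s]},\|v'\|_{[s]}\le1$. Let $\mu,\mu'$ be laws of $q_{s-1}$ under two policies. Their average $\mu''$ is also such a law. By (3.1),
$$
\min_{0\le D\le1}\int\big[(1-D)\,v^\top M_s\mu+D\,v'^\top M_s\mu'\big]dw=\int\min\{v^\top M_s\mu,\ v'^\top M_s\mu'\}\,dw\le\int c_{v-v'}(M_s\mu'')\,dw\le2\rho .
$$
The objective is affine and continuous in $D$ and in $(\mu,\mu')$ separately. The functions $D$ form a weak-$*$ compact convex subset of $L^\infty$, and the pairs $(\mu,\mu')$ form a convex set. Under these conditions the minimum and supremum can be exchanged (Sion, 1958). So a single function $D(w)$ satisfies, for every policy law $\mu$,
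$$
\int(1-D)\,v^\top M_s\mu\,dw\le2\rho,\qquad\int D\,v'^\top M_s\mu\,dw\le2\rho.\tag{A.1}
$$

**Backward Induction.** Let $c_s(q)=1/\bar\mu_s(q)$, with $c_s(q)=0$ if $\bar\mu_s(q)=0$. Then $1\le\|c_s\|_{[s]}\le d$. Start from $U_t=U'_t=c_t$. Given $U_s$ and $U_s'$, take $D$ from (A.1) for
$$
v=\mathbf 1_{G_s}U_s/\|U_s\|_{[s]},\qquad v'=\mathbf 1_{G_s^c}U'_s/\|U'_s\|_{[s]} .
$$
Define $g_s=\frac52D+4\rho(1-D)$ and
$$
U_{s-1}(q)=c_{s-1}(q)+\sup_\sigma\int\sigma\,g_s^{-1}(\mathbf 1_{G_s}U_s)^\top M_se_q\,dw,
$$
$$
U'_{s-1}(q)=c_{s-1}(q)+\sup_\sigma\int\sigma\,\lambda^{-1}g_s\,(\mathbf 1_{G_s^c}U'_s)^\top M_se_q\,dw .
$$
Convexity of the reciprocal and $\lambda=10\rho$ give
$$
g_s^{-1}\le\frac25+\frac{1-D}{4\rho},\qquad\frac{g_s}{\lambda}\le\frac25+\frac{D}{4\rho}.
$$
By Lemma 3.2(c) and (A.1),
$$
\|U_{s-1}\|_{[s-1]}\le d+\Big(\frac25\cdot\frac54+\frac{2\rho}{4\rho}\Big)\|U_s\|_{[s]}=d+\|U_s\|_{[s]} ,
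$$
and likewise for $U'$. All these norms are therefore at most $d(N+1)$.

Conditionally on the past windows and factors, any policy applies some rule in the next stage. Hence $c_s(q)$ times the left side of (3.2) is at most $\mathbb E^\pi U_i(q_i)$. Similarly, $c_s(q)\lambda^{i-s}$ times the left side of (3.3) is at most $\mathbb E^\pi U'_i(q_i)$. Both left sides vanish if $\bar\mu_s(q)=0$. ∎

## B Proof of Main Result

### B.1 Confidence Set Analysis

We first recall the standard likelihood argument (Zhang, 2006). Consider one experiment, and include the draw of the test in the sample. That draw has the same law in every model. Let $L_\theta$ be the likelihood of all repetitions. Then
$$
\mathbb E_*[L_\theta/L_*]\le1,\qquad\mathbb E_*\sqrt{L_\theta/L_*}\le\exp(-3n\iota\,\mathrm{Hel}^2/2).
$$
By Markov's inequality and a union bound, with probability at least $1-\delta$, all models and experiments satisfy
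$$
\log(L_\theta/L_*)\le\min\{\iota,\ 2\iota-3n\iota\,\mathrm{Hel}^2\}.
$$
We work on this event. The true model is never removed, and a retained model has $\log(L_\theta/L_*)\ge-\iota$. Thus, for every $\theta\in\mathcal C^k$ and every experiment of round $k$,
$$
\mathrm{Hel}^2(\mathbb P_\theta,\mathbb P_*)\le1/n.\tag{B.1}
$$
We also use, for two joint laws of a pair $(X,Y)$,
$$
\mathbb E_{X\sim p}\,\mathrm{Hel}^2(p_{Y|X},p'_{Y|X})\le4\,\mathrm{Hel}^2(p,p').\tag{B.2}
$$
This follows from the triangle inequality through the law $p_Xp'_{Y|X}$.

For a model $\theta$ selected in round $i$, define
$$
\mathcal H_t=\{\tau_t:\ p_\theta(\tau_s)\le2p_*(\tau_s)\text{ for all }s\le t\},\qquad\mathcal F=\mathcal H_N\cap\{p_*>p_\theta\}.
$$
Define $v(\tau_t)\in[0,1]^d$ as follows. Start the true model from $q_t=q$ and continue as $\pi^i$ does after $\tau_t$. The entry $v(\tau_t)_q$ is the probability that the completed history lies in $\mathcal F$.

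A draw from $\mathcal T^i_t$ consists of such a model and an imagined history, so it determines a vector $v$. Let $C^i_t=\mathbb E[vv^\top]$ over this draw, with $C_t^0=0$, and let $\Gamma^k_t=I/n+\sum_{i<k}C^i_t$. Let $\mu^i_t$ be the true law of $q_t$ under $\xi^i$. These objects are used only in the analysis. We call round $k$ *good* if, for all $t\in[N]$ and $q\in[d]$,
$$
\mu^k_t(q)\le\frac1n+\sum_{i<k}\mu^i_t(q),\qquad\mathrm{tr}\big((\Gamma_t^k)^{-1}C^k_t\big)\le1.\tag{B.3}
$$

**Lemma B.1 (Good Rounds).** At most $2dN\log_2(1+n(K+1))$ rounds are not good.

*Proof.* A failure of the first condition doubles $1/n+\sum_i\mu_t^i(q)$, which stays between $1/n$ and $1/n+K+1$. A failure of the second doubles $\det(n\Gamma_t)$, because $\det(\Gamma+C)\ge\det(\Gamma)(1+\mathrm{tr}(\Gamma^{-1}C))$. Since $\mathrm{tr}\,C_t^i\le d$, this determinant stays between $1$ and $(1+nK)^d$. ∎

### B.2 Bounding the Model Error

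Fix a good round $k$ and write $\Delta=\Delta_k$. Choose $\theta\in\{\theta_1,\theta_2\}$ with $\mathrm{TV}(\mathbb P^{\pi^k}_\theta,\mathbb P_*^{\pi^k})\ge\Delta/2$. Under every policy, the distance between $\theta$ and $\theta^*$ is at most $\Delta$. From now on, unstarred probabilities and beliefs refer to $\theta$, and so do $u_t$, $\mathcal H_t$ and $\mathcal F$.

**Lemma B.2 (Simulation).** We have $\Delta^2\le Z^6\max_{t<N}\ \mathbb E^{\pi^k}[u_t;\mathcal H_t]\cdot\mathbb E^{\pi^k}[u_t]$.

The proof is in §C.1.

For $0<\eta\le1/Z$, put $R=B\eta^{-30\alpha}$ and $\mathrm{err}_j=\lambda^j+B^j/n$. We call $q$ *covered* at stage $s$ if $\bar\mu_s(q)\le R\,\mathbb P^{\chi_s}(q_s=q)$. Every factor is covered at stage $0$. The next lemma says that a run of uncovered factors triggers a rare observable event.

**Lemma B.3 (Detecting Uncovered Paths).** For $r<t$ there is an event $\mathcal E_r$, determined by $w_{r+1},\dots,w_t$, such that for all $\pi$ and $q$:

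(a) $\mathbb P^\pi(q_{r+1},\dots,q_t\text{ are uncovered},\ q_t=q,\ \mathcal E_r^c)\le Z\eta\,\bar\mu_t(q)$.

(b) $\mathbb P^\pi(\mathcal E_r)\le\eta^{-13}(\mathrm{err}_{t-r}+\Delta)$.

(c) $\mathbb P^{\pi^k}(\mathcal E_r\cap\mathcal H_t)\le\eta^{-13}\,\mathrm{err}_{t-r}+\eta\Delta$.

The proof is in §C.2. The small coefficient of $\Delta$ in (c) is what allows the error to be absorbed.

**Lemma B.4 (Uncertainty).** Let $\eta\le Z^{-4}$, $\epsilon_0\in(0,1)$ and $n\ge B^3\eta^{-60\alpha}\epsilon_0^{-\alpha}$. With $\Delta'=\Delta+\epsilon_0$, every stage $t$ satisfies
$$
\mathbb E^{\pi^k}[u_t]\le Z^{54}\Delta',\qquad\mathbb E^{\pi^k}[u_t;\mathcal H_t]\le Z^{57}\eta\Delta'+\eta^{-14}\sqrt{\epsilon_0\Delta'} .
$$

The proof is in §C.3.

### B.3 Proof of Theorem 5.1

Let $\bar\epsilon=\epsilon/(2H)$. For a large absolute constant $C_0$, set
$$
Z=\lceil C_0\,\alpha d(N+1)B\log(2/\bar\epsilon)\rceil,\quad K=Z^2,\quad\eta=Z^{-118},\quad\epsilon_0=\eta^{30}\bar\epsilon,\quad n=\lceil B^3\eta^{-90\alpha}\bar\epsilon^{-\alpha}\rceil .
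$$
Then $2dN\log_2(1+n(K+1))=O(Z\log Z)/C_0<K$, so a good round exists by Lemma B.1.

Suppose that $\Delta>\bar\epsilon$ in that round. Then $\Delta'\le2\Delta$ and $\sqrt{\epsilon_0/\Delta'}\le\eta^{15}$. Lemmas B.2 and B.4 give
$$
\Delta^2\le\Delta'^2\,(Z^{117}\eta+Z^{60}\eta)\le8\Delta^2/Z<\Delta^2,
$$
a contradiction. Hence $\Delta\le\bar\epsilon$. Both $\hat\theta$ and $\theta^*$ belong to $\mathcal C^k$, which proves the total variation bound. The values of any policy in these two models differ by at most $H\bar\epsilon=\epsilon/2$, so the output is $\epsilon$-optimal. The number of episodes is at most $NK^2\lceil3n\iota\rceil$, which has the stated form. ∎

## C Proof of Auxiliary Result

### C.1 Proof of Lemma B.2

**Reduction to the Event $\mathcal F$.** All probabilities in this paragraph are under $\pi^k$. Decomposing at the first stage where $p_\theta>2p_*$ gives $\mathbb P(\mathcal H_N^c)\ge2\mathbb P_*(\mathcal H_N^c)$. Therefore
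$$
\mathbb P_*(\mathcal F)-\mathbb P(\mathcal F)\ge\mathbb P_*(\mathcal H_N)-\mathbb P(\mathcal H_N)\ge\mathbb P_*(\mathcal H_N^c).
$$
The total variation distance is at most $\mathbb P_*(\mathcal F)-\mathbb P(\mathcal F)+\mathbb P_*(\mathcal H^c_N)$. It follows that
$$
\Delta\le4\big(\mathbb P_*(\mathcal F)-\mathbb P(\mathcal F)\big).\tag{C.1}
$$

**Translating between the Models.** Consider the ridge objective
$$
\mathcal L_t(f,v)=n\,\mathbb E^{\chi_t}(b^\top f-b_*^\top v)^2+\|f\|_2^2 .
$$
Its minimizer in $f$ is a linear function $\Phi_tv$. With the residual $z=\Phi_t^\top b-b_*$ and $Q_t=n\mathbb E^{\chi_t}[zz^\top]+\Phi_t^\top\Phi_t$, we have
$$
\mathcal L_t(f,v)=v^\top Q_tv+\|f-\Phi_tv\|_{\Lambda_t}^2.\tag{C.2}
$$

Let $v$ come from a draw of $\mathcal T^i_t$ with $1\le i<k$. Let $v_\theta$ be the vector of probabilities of the same event, under the same continuation, computed in $\theta$. Then $b^\top v_\theta$ and $b_*^\top v$ are the conditional probabilities of one event in experiment $(t,i)$ under the two models. By (B.1) and (B.2),
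$$
\mathrm{tr}(Q_tC_t^i)\le\mathbb E\,\mathcal L_t(v_\theta,v)\le4+d .
$$
Also $e_q^\top Q_te_q\le\mathcal L_t(0,e_q)\le n$. Writing $\Gamma_t=\Gamma^k_t$, we conclude for $t\in[N]$ that
$$
\mathrm{tr}(Q_t\Gamma_t)\le d+K(4+d)\le Z^3.\tag{C.3}
$$

**One Stage.** Now let $v(\cdot)$ be the vectors defined by $\theta$ and $\pi^k$. Fix $\tau_t$ with $t<N$, and let $\sigma$ be the next rule of $\pi^k$. Write $v_w=v(\tau_t,w)$ and $\Gamma=\Gamma_{t+1}$. Then $v(\tau_t)=\int\sigma(w)M^*_{t+1}(w)^\top v_w\,dw$. Define
$$
\tilde f=\int\sigma(w)M_{t+1}(w)^\top\Phi_{t+1}v_w\,dw,\qquad\Psi(\tau_t)=\frac1d\sum_q\mathbb E^\sigma\big[\|v_w\|^2_{\Gamma^{-1}}\ \big|\ q_t=q\big].
$$
By (C.3), $\|\Phi_{t+1}v_w\|_2^2\le Z^3\|v_w\|^2_{\Gamma^{-1}}$. Jensen's inequality then gives $\|\tilde f\|_2^2\le dZ^3\Psi$.

For any other history $\tau'$ of length $t$, the Bayes recursion gives
$$
b(\tau')^\top\tilde f-b_*(\tau')^\top v(\tau_t)=\int\sigma\,p(w|\tau')\,z(\tau',w)^\top v_w\,dw+\int\sigma\,(p-p_*)(w|\tau')\,b_*(\tau',w)^\top v_w\,dw .
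$$
We bound the mean square of each term when $\tau'$ is drawn from $\chi_t$ in $\theta$.

- By Cauchy–Schwarz, the square of the first term is at most $d\Psi\int\sigma\,p(w|\tau')\|z(\tau',w)\|_\Gamma^2\,dw$. By (4.1) and (C.3), its mean is at most $d\Psi NBZ^3/n$.
- In the second term, $b_*^\top v_w\in[0,1]$. Its square is thus at most $B$ times the squared Hellinger distance between the conditional laws of $w$ under uniform actions. By (4.1), (B.1) and (B.2), its mean is at most $4NB/n$.

Combining these bounds with (C.2) yields
$$
\|\tilde f-\Phi_tv(\tau_t)\|^2_{\Lambda_t}\le\mathcal L_t(\tilde f,v(\tau_t))\le Z^4(1+\Psi(\tau_t)).\tag{C.4}
$$

**Telescoping.** Let $X_t=\mathbb E^{\pi^k}[b(\tau_t)^\top\Phi_tv(\tau_t)]$. At stages $0$ and $N$ both beliefs equal $e_1$. Hence $X_0=\frac n{n+1}\mathbb P_*(\mathcal F)$ and $X_N=\frac n{n+1}\mathbb P(\mathcal F)$.

We have $X_{t+1}=\mathbb E^{\pi^k}[b(\tau_t)^\top\tilde f]$, and both $\tilde f$ and $v(\tau_t)$ vanish outside $\mathcal H_t$. The construction of $\mathcal T^k_{t+1}$ and (B.3) give $\mathbb E^{\pi^k}[u_t\Psi]\le2\mathbb E^{\pi^k}[u_t]$. By (C.4) and Cauchy–Schwarz,
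$$
|X_{t+1}-X_t|\le Z^2\,\mathbb E^{\pi^k}[u_t\sqrt{1+\Psi};\mathcal H_t]\le Z^2\sqrt{3\,\mathbb E^{\pi^k}[u_t;\mathcal H_t]\,\mathbb E^{\pi^k}[u_t]} .
$$
Finally, (C.1) gives $\Delta\le8(X_0-X_N)$. Summing over $t$ and using $8\sqrt3N\le Z$ completes the proof. ∎

### C.2 Proof of Lemma B.3

**Step 1: The Event.** Define $G_{r+1},\dots,G_t$ in this order. The set $G_s$ consists of the uncovered $q$ with
$$
\sup_\pi\mathbb P^\pi(q_j\in G_j\text{ for }r<j<s,\ q_s=q)\ge\eta\,\bar\mu_s(q).\tag{C.5}
$$
Take the scores of Lemma 3.3 for these sets, and put
$$
W_{i,s}=\min_{i\le i'\le s}\ \prod_{i'<j\le s}g_j\ \in(0,1].
$$
For $i\le s\le s'$, the definition gives
$$
W_{i,s}W_{s,s'}\le W_{i,s'}\le W_{s,s'},\qquad W_{i,s}\le\prod_{i<j\le s}g_j.\tag{C.6}
$$
Let $j_0$ be the least integer with $\lambda^{j_0}\le\eta^{30}$. Since $B=\lambda^{1-\alpha}$, we have $B^{j_0}\le R\eta^{30}$. Set
$$
m=\min\{t,r+j_0\},\qquad W=W_{r,m}W_{m,t},\qquad\kappa=\eta/Z^2,\qquad\mathcal E_r=\{W\ge\kappa^2\}.
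$$

**Step 2: Proof of (a).** If $W_{i,s}<\kappa$, then one of at most $N$ products of scores is below $\kappa$. Apply Markov's inequality to (3.2), then (2.2), and sum over the $d$ values of $q_s$. For $r\le i\le s\le s'\le t$, this gives
$$
\mathbb P^\pi(q_j\in G_j\text{ for }r<j\le s',\ q_{s'}=q,\ W_{i,s}<\kappa)\le d^2N(N+1)\kappa\,\bar\mu_{s'}(q)\le\tfrac14\eta\,\bar\mu_{s'}(q).\tag{C.7}
$$
Paths that stay in the sets $G_j$ therefore contribute at most $\eta\bar\mu_t(q)/2$ to (a).

Any other uncovered path has a first stage $s$ with $q_s=q'\notin G_s$. The factor $q'$ then violates (C.5). By (2.2), each of the at most $dN$ pairs $(s,q')$ contributes at most $\eta\bar\mu_t(q)$. This proves (a).

**Step 3: Policies That Start with $\zeta$.** Let $\omega=\sup_\pi\mathbb E^\pi W$. Let $\omega_0$ be the same supremum over the policies that follow $\zeta$ for $r$ stages. We claim that
$$
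\omega_0\le Z^2\lambda^{t-r}+\eta^{20}\omega.\tag{C.8}
$$
For $r<s\le t$, define
$$
(X_s,Y_s)=\begin{cases}(W_{r,s},\ W_{s,m}W_{m,t}),&s\le m,\\ (W_{r,m}W_{m,s},\ W_{s,t}),&s>m.\end{cases}
$$
By (C.6), $W\ge X_sY_s$. Let $J_s(q)$ be the continuation value of $Y_s$ in (2.1). For $q\in G_s$, (C.5) and (C.7) show that $\sup_\pi\mathbb E^\pi[X_s;q_s=q]\ge\kappa^2\eta\bar\mu_s(q)/2$. The second inequality in (2.1) then gives
$$
\bar\mu_s(q)J_s(q)\le2Z^4\eta^{-3}\omega\qquad(q\in G_s).\tag{C.9}
$$

Take a policy that follows $\zeta$ for $r$ stages. Its latent path is of one of three types.

1. *The path avoids all of $G_{r+1},\dots,G_t$.* By (C.6) and (3.3), these paths contribute at most $d^2(N+1)\lambda^{t-r}$ to the mean of $W$.

2. *It has $q_s=q\in G_s$ for some $s\le m$.* Since $q$ is uncovered, (4.1) bounds the probability of $q_s=q$ by $NB^{j_0}\bar\mu_s(q)/R\le N\eta^{30}\bar\mu_s(q)$. As $W\le Y_s$, the pair $(s,q)$ contributes at most $N\eta^{30}\bar\mu_s(q)J_s(q)$.

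3. *It avoids $G_{r+1},\dots,G_m$ and has $q_s=q\in G_s$ for some $s>m$.* Here $m=r+j_0$ and $W\le Y_s\prod_{r<j\le m}g_j$. By (3.3), (2.2) and (2.1), the pair $(s,q)$ contributes at most $d^2(N+1)\eta^{30}\bar\mu_s(q)J_s(q)$.

There are at most $dN$ pairs. By (C.9), types 2 and 3 together contribute at most $Z^7\eta^{27}\omega\le\eta^{20}\omega$. This proves (C.8).

**Step 4: Comparison with the True Model.** Write $\mathrm{err}=\mathrm{err}_{t-r}$, and let $\omega_0^*$ be the analogue of $\omega_0$ in $\theta^*$, for the same function $W$. The inequality $p_*\le2p+2(\sqrt{p_*}-\sqrt p)^2$, together with (4.1) and (B.1), gives
$$
\omega_0^*\le2\omega_0+2NB^{t-r}/n .
$$
Let $\pi'$ follow one of the $2dN+1$ components of $\xi^k$ for $r$ stages. By (B.3),
$$
\mathbb P_*^{\pi'}(q_r=q)\le(2dN+1)\big(1/n+K\,\mathbb P_*^\zeta(q_r=q)\big).
$$
This also holds for $r=0$. Applying (2.1) in the true model, we obtain
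$$
\mathbb E_*^{\pi'}W\le(2dN+1)\,d\,(1/n+K\omega_0^*)\le Z^4(\omega_0+\mathrm{err}).\tag{C.10}
$$

The components of $\xi^k$ include a policy attaining $\bar\mu_r(q)$ for every $q$. By (2.1), $\omega\le d\sup_{\pi'}\mathbb E^{\pi'}W$. Since $W\in[0,1]$, passing to $\theta^*$ changes its mean by at most $\Delta$. Thus $\omega\le d(Z^4(\omega_0+\mathrm{err})+\Delta)$. Substituting (C.8) and absorbing the multiple of $\omega$ gives
$$
\omega\le Z^7(\mathrm{err}+\Delta),\qquad\omega_0\le Z^2\,\mathrm{err}+\eta^{13}(\mathrm{err}+\Delta).
$$
Part (b) follows from $\mathbb P^\pi(\mathcal E_r)\le\omega/\kappa^2$. For (c), use $p\le2p_*$ on $\mathcal H_t$ and apply (C.10) to $\pi^k$:
$$
\mathbb P^{\pi^k}(\mathcal E_r\cap\mathcal H_t)\le2\kappa^{-2}Z^4(\omega_0+\mathrm{err})\le4\eta^{-12}\mathrm{err}+2\eta^3(\mathrm{err}+\Delta)\le\eta^{-13}\mathrm{err}+\eta\Delta .\qquad∎
$$

### C.3 Proof of Lemma B.4

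We have $u_t\le\sum_f|b^\top f|$, where $f$ ranges over the $d$ columns of $\Lambda_t^{-1/2}$. Fix one column. Since $f^\top\Lambda_tf=1$, it satisfies $\|f\|_\infty\le1$ and $\mathbb E^{\chi_t}(b^\top f)^2\le1/n$. Put $F=\sum_q\bar\mu_t(q)|f(q)|$.

Let $L$ be the least integer with $\lambda^L\le\epsilon_0$. Then $B^L\le B\epsilon_0^{1-\alpha}$, so $n\ge R^2B^L/\epsilon_0$. Since $\lambda B\ge1$, it follows that
$$
\mathrm{err}_L\le2\epsilon_0,\qquad R^2(\mathrm{err}_j+\Delta)B^j/n\le2\epsilon_0\Delta'\quad(0\le j\le L).\tag{C.11}
$$
Let $r_0=\max\{0,t-L\}$. Take the events of Lemma B.3, and let $\mathcal E_t$ be the sure event.

**Step 1: Starting from a Covered Factor.** Let $r_0\le s\le t$ and let $q$ be covered at stage $s$. Write $\mathbf w=(w_{s+1},\dots,w_t)$ and $M(\mathbf w)=M_t(w_t)\cdots M_{s+1}(w_{s+1})$. Lemma 3.2(b), applied to the vector $M(\mathbf w)^\top f$, gives
$$
\bar\mu_s(q)\,|f^\top M(\mathbf w)e_q|\le2R\,\mathbb E^{\chi_s}|f^\top M(\mathbf w)b(\tau_s)| .
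$$
Let $\sigma$ be any continuation policy, and let $\pi'$ run $\chi_s$ and then $\sigma$. Multiply by $\sigma(\mathbf w)$ and integrate over $\mathcal E_s$. By Cauchy–Schwarz, Lemma B.3(b), (4.1) and (C.11),
$$
\begin{aligned}
\bar\mu_s(q)\int_{\mathcal E_s}\sigma(\mathbf w)\,|f^\top M(\mathbf w)e_q|\,d\mathbf w&\le2R\,\mathbb E^{\pi'}[|b(\tau_t)^\top f|;\mathcal E_s]\\
&\le2R\sqrt{\eta^{-13}(\mathrm{err}_{t-s}+\Delta)\,NB^{t-s}/n}\ \le\ \eta^{-7}\sqrt{\epsilon_0\Delta'} .
\end{aligned}\tag{C.12}
$$

**Step 2: Decomposing the Paths.** The vector $x(\tau_t)$ is a sum over latent paths. Let $x^{\ge r}$ be the part due to paths with a covered factor at some stage in $[r,t]$, and set $x^{\ge t+1}=0$. Splitting at the first such stage gives
$$
x^{\ge r}(\tau_t)=\sum_{s=r}^t\ \sum_{q\text{ covered at }s}y_{s,q}(\tau_s)\,M(\mathbf w)e_q,\qquad0\le y_{s,q}(\tau_s)\le x(\tau_s)_q .
$$
For any policy $\pi$, we have $\int\pi\,y_{s,q}\le\bar\mu_s(q)$. Let $\bar{\mathcal E}_r=\bigcap_{s=r}^t\mathcal E_s$. Applying (C.12) to the continuation of $\pi$ after each $\tau_s$ yields, for $r\ge r_0$,
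$$
\int_{\bar{\mathcal E}_r}\pi\,|f^\top x^{\ge r}|\le d(N+1)\,\eta^{-7}\sqrt{\epsilon_0\Delta'} .
$$
The same bound holds for $x^{\ge r+1}$ on $\bar{\mathcal E}_r$.

The difference $x^{=r}=x^{\ge r}-x^{\ge r+1}$ is nonnegative and consists of paths that are uncovered after stage $r$. Outside $\bar{\mathcal E}_r$ we bound it by Lemma B.3(a), once for each $s\in[r,t)$. Therefore
$$
\int\pi\,|f^\top x^{=r}|\le2d(N+1)\,\eta^{-7}\sqrt{\epsilon_0\Delta'}+NZ\eta F .
$$

The remainder $x-x^{\ge r_0}$ vanishes if $t\le L$. Otherwise it consists of paths that are uncovered from stage $t-L$ on. Outside $\mathcal E_{t-L}$ it contributes at most $Z\eta F$, and on $\mathcal E_{t-L}$ we use $\|f\|_\infty\le1$. Summing over $r$, we find for every set $\mathcal X$ of histories that
$$
\mathbb E^\pi[|b^\top f|;\mathcal X]\le Z^3\eta F+\eta^{-9}\sqrt{\epsilon_0\Delta'}+\mathbb P^\pi(\mathcal X\cap\mathcal E_{t-L}).\tag{C.13}
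$$
The last term is absent if $t\le L$.

**Step 3: Two Applications.** First use (C.13) with $Z^{-4}$ in place of $\eta$. This does not increase $R$, so the condition on $n$ still holds. Take $\mathcal X$ to be the set of all histories. Lemmas 3.2(a) and B.3(b) give
$$
F\le d\|f\|_{[t]}\le2d\,\big(F/Z+Z^{36}\Delta'+2Z^{52}\Delta'\big).
$$
Since $2d\le Z/20$, we get $F\le Z^{53}\Delta'$. As $\mathbb E^{\pi^k}|b^\top f|\le F$, summing over the columns proves the first claim.

Next use (C.13) with the given $\eta$, with $\pi=\pi^k$ and with $\mathcal X=\mathcal H_t$. Lemma B.3(c) gives
$$
\mathbb E^{\pi^k}[|b^\top f|;\mathcal H_t]\le Z^{56}\eta\Delta'+\eta^{-9}\sqrt{\epsilon_0\Delta'}+2\eta^{-13}\epsilon_0+\eta\Delta .
$$
Summing over the columns proves the second claim. ∎

## D Proof of the Lower Bound

### D.1 A Lock with Public Shifts

In this section, indices refer to steps. Identify the actions with $\mathbb Z_A$. Fix a length $1\le m\le H-1$ and a number $x\in(0,A^{-\ell}]$, and put $y=Ax^{1/\ell}\le1$. The models are indexed by keys $\theta\in\mathbb Z_A^m$.

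The factor is either good or bad, and $q_0$ is good. At each step $h\le m$, the observation is drawn independently of the past. It is uniform on $\mathbb Z_A$ with probability $y$, and equals $\bot$ otherwise. The factor $q_h$ is good if and only if
$$
q_{h-1}\text{ is good},\qquad o_h\ne\bot,\qquad a_h=\theta_h+o_h .
$$
At step $m+1$, the observation is $\star$ if $q_m$ is good, and $\bot$ otherwise. All later observations are $\bot$, and $q_h$ is bad for $h>m$. The observation $\star$ has reward one and all others have reward zero. With states $s_h=(q_{h-1},o_h)$, this is a POMDP of rank two.

**Lemma D.1.** If $x\le\beta/(2-\beta)$, these models satisfy Assumption 3.1.

*Proof.* There is nothing to prove if only one factor has positive probability, so let $\ell\le h\le m$. For fixed actions, exactly one observation string $o^a$ keeps the factor good through the window. This string has probability $(y/A)^\ell=x$.

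Given that $q_h$ is good, the window equals $o^a$. Given that $q_h$ is bad, it equals $o^a$ with probability
$$
x'=\frac{(1-p)x}{1-px}\le x,\qquad\text{where }p=\mathbb P(q_{h-\ell}\text{ is good}).
$$
Map the point mass at $o^a$ to $e_{\rm good}$, and every other point mass to $(e_{\rm bad}-x'e_{\rm good})/(1-x')$. This defines a left inverse of $\mathbb F$. Its norm is at most $(1+x)/(1-x)\le1/(1-\beta)=\gamma$. ∎

**Lemma D.2.** If $\epsilon<y^m/2$, then succeeding with probability $3/4$ for every key requires $T\ge(A/y)^m/4$.

*Proof.* Say that an episode *opens* $\theta$ if $o_h\ne\bot$ and $a_h=\theta_h+o_h$ for all $h\le m$. Under any policy, an episode opens exactly one key with probability $y^m$, and otherwise opens none. The values of a policy therefore sum to $y^m$ over the keys. Each model has optimal value $y^m$, so a policy is $\epsilon$-optimal for at most one key.

Run the algorithm in a reference model that never emits $\star$. Using the same randomness, its run in model $\theta$ is identical unless the reference run opens $\theta$. The expected number of opened keys is at most $Ty^m$. Hence the success probability, averaged over the keys, is at most $(Ty^m+1)/A^m$. Setting this to be at least $3/4$ and using $A^m\ge2$ proves the claim. ∎

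### D.2 Proof of Theorem 5.2

**Part (i).** Take $x=A^{-\ell}$ and $m=H-1$, so that $y=1$. The hypothesis on $\beta$ is equivalent to $x\le\beta/(2-\beta)$. Lemmas D.1 and D.2 give the result.

**Part (ii).** Write $\alpha_0=\alpha(\beta/2)$, and suppose first that $\alpha_0>2$. Take $x=\beta/2$. Then $1/A<y<1$ and $A/y=y^{-\alpha_0}$. Let $m$ be the largest integer with $y^m>2\epsilon$. We have $m\ge1$ and
$$
m<(\alpha_0-1)\frac{\log(1/(2\epsilon))}{\log A}\le H-1 .
$$
Lemmas D.1 and D.2 give
$$
T\ge\frac14\cdot\frac yA\cdot y^{-(m+1)\alpha_0}\ge\frac{(2\epsilon)^{-\alpha_0}}{4A^2}.
$$

If $\alpha_0=2$, we use a two-armed bandit. Let $q_1$ record whether $a_1=0$, and let all later factors be constant. Assumption 3.1 then holds with $\gamma=1$. The reward at step two is Bernoulli, with mean $\frac12+2\epsilon$ for one value of $q_1$ and $\frac12-2\epsilon$ for the other. The class consists of the two ways of assigning these means. An $\epsilon$-optimal policy identifies the model, and each episode contributes $O(\epsilon^2)$ to the Kullback–Leibler divergence between the two models. Pinsker's inequality gives $T\ge c/\epsilon^2$. ∎
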